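# Sparsity and Random Projection in Online Assortment Optimization: Minimax Regret without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

We study online assortment optimization under the contextual multinomial logit model when the feature dimension is arbitrarily large. Wang, Wei, and Yao approach this problem by pairing the Lasso with random projection. The first tool needs coefficients of small $\ell_1$ norm, and the second needs features of small Euclidean norm. We ask what these two conditions are worth together when nothing else is assumed. With $N$ candidate products and $T$ users, we give a polynomial-time algorithm whose expected regret is $\tilde{\mathcal O}(N^{1/3}T^{2/3})$ on every fixed sequence of features and rewards. The bound depends on neither the dimension nor the assortment capacity, and it uses no eigenvalue or minimum-signal condition. A lower bound matches it, up to logarithms, for every fixed capacity. The best published dimension-free bounds for such sequences have order $N^{1/2}T^{3/4}$. Both conditions matter: regret of order $N^{1/4}T^{3/4}$ is unavoidable if features are bounded only coordinatewise, and it is unavoidable for policies that use Gaussian projections alone, even with a single significant feature. The algorithm lets users' choices drive a reversible Markov chain on the weights of a random projection.

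*Key words*: assortment optimization, multinomial logit, sparsity, random projection, minimax regret, reversible Markov chains.

## 1. Introduction

An online marketplace may describe each user-product pair by billions of possible features, of which few are active for that pair and few affect demand. It must choose a short assortment from a long candidate list well before it has one observation per feature. A useful guarantee should therefore be insensitive to the dimension $d$ and grow slowly with the number of candidates $N$.

Wang et al. (2019) propose to keep the features selected by the Lasso and randomly project the others. They state a regret bound of $\tilde{\mathcal O}(T^{2/3}\log d)$ for the data-poor regime. In their experiments, the regret of the combination also grows more slowly in $N$ than that of either component.

Their analysis assumes both $\|x\|_1\le x_{\max}$, which controls the projection error, and a compatibility condition with constant $\kappa_0$ at sparsity $s$. These assumptions conflict in high dimension. The Hessian of the negative log-likelihood has trace at most $x_{\max}^2$, while compatibility forces each of its expected diagonal entries to be at least $\kappa_0/s$. Hence
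$$\kappa_0\le s\,x_{\max}^2/d,$$
and their Lasso constant, which is proportional to $1/\kappa_0$, hides a factor $d/s$.

This suggests dropping compatibility altogether. *Do the norm condition behind the Lasso and the norm condition behind random projection reinforce each other, and what is the best regret they allow?*

There are two obstacles. First, in each of the standard geometries (Euclidean features with Euclidean coefficients, or coordinatewise bounded features with $\ell_1$ coefficients) the optimal power of $T$ is $3/4$. Second, reductions from bandits to regression multiply all estimation error by $\sqrt N$, because the error might be concentrated on the best candidate. The distortion of a random projection should cost only a logarithm of $N$. However, estimates stop behaving like random projections once they are used to select the data.

Our Chain-RP-MNL algorithm addresses both obstacles. It starts from a random projection and moves its weights in response to purchases. The moves form a reversible chain, and in equilibrium the estimated utility equals the true utility plus a centered random projection. A hyperbolic potential makes the relative entropy to equilibrium scale with the $\ell_1$ norm of the coefficients. A small random sample of offered products controls the noise in frequently used directions.

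For $\|x\|_2\le1$ and $\|\beta^*\|_1\le b$, Theorem 2 gives
$$\mathrm{Regret}(T)\le C\,(bN)^{1/3}\,T^{2/3}\log^3(eNT)$$
with a universal constant $C$. Theorem 3 shows that the powers of $b$, $N$, and $T$ are optimal. Both results extend to $\ell_q$ balls with $1\le q\le2$. Thus the exponent $2/3$ of Wang et al. (2019) is attainable with no dependence on $d$, although it takes a different algorithm and a factor $N^{1/3}$.

## 2. Related Literature

Standard bounds for contextual MNL bandits grow polynomially with the dimension (Chen et al. 2020, Lee and Oh 2024). Projection, sketching, and data-dependent analyses in related bandit models replace the dimension by a distortion term or a spectral quantity (Yu 2019, Bae and Lee 2026, He et al. 2026). For sparse linear bandits, Hao et al. (2020) establish a $T^{2/3}$ rate when a well-conditioned exploration distribution exists. We assume no such distribution.

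The closest results are dimension-free. Abe and Long (1999) introduce inverse-gap weighting and identify the exponent $3/4$ for Euclidean balls. Foster and Rakhlin (2020) obtain order $N^{1/2}T^{3/4}$ for Euclidean, generalized linear, and $\ell_1$-constrained classes. For MNL choice with capacity $K$, adversarial contexts, and bounded norms, Zhang and Luo (2024) obtain $\mathcal O(K^2N^{1/2}T^{3/4})$ in time $N^{\mathcal O(K)}$ and $\mathcal O((NK)^{1/3}T^{5/6})$ in polynomial time. Under our assumption, we improve both of their bounds in each of $N$, $K$, and $T$. These regression-based methods also allow contexts that react to past decisions, which we do not; Jin (2026) studies that distinction for linear bandits.

In batch statistics, the benefit of non-dual norm constraints is known. Mendelson and Schechtman (2004) study the corresponding shattering dimensions. Zhang (2013) and Dalalyan et al. (2017) obtain faster prediction rates by separating a low-dimensional subspace from the design. For independent contexts, such results and an offline regression reduction would suggest $N^{1/2}T^{2/3}$. To our knowledge, neither an efficient $T^{2/3}$ bound for arbitrary sequences nor an efficient bound with the optimal factor $N^{1/3}$ has been published.

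Our construction borrows several ideas. The acceptance rule is Barker's (1965). Using human choices inside a Markov chain is due to Sanborn and Griffiths (2007), and the cancellation of unknown normalizers resembles Murray et al. (2006). Our resplitting step is a form of data fission (Leiner et al. 2025). The hyperbolic potential comes from exponentiated-gradient methods (Kivinen and Warmuth 1997, Ghai et al. 2020), and its decreasing weights imitate second-order corrections (Cesa-Bianchi et al. 2007). The analysis uses entropy dissipation (Miclo 1997) and charges adaptivity by mutual information (Russo and Zou 2016).

## 3. Problem Statement and Preliminaries

At time $t=1,\dots,T$, the decision-maker sees features $x_{t,i}\in\mathbb R^d$ and rewards $r_{t,i}\in[0,1]$ for $N$ products. It then offers a nonempty assortment $A_t$ of at most $K$ products. Product $i$ has utility $u_{t,i}=x_{t,i}^\top\beta^*$ and attraction $v_{t,i}=e^{u_{t,i}}$, where $\beta^*$ is unknown. We omit $t$ when it is clear.

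Write $v(A)=\sum_{i\in A}v_i$. The user buys $i\in A$ with probability $v_i/(1+v(A))$ and otherwise buys nothing. The expected reward and the regret are
$$R(A,v)=\frac{\sum_{i\in A}r_iv_i}{1+v(A)},\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|A|\le K}R_t(A,v_t)-R_t(A_t,v_t)\Big].$$

**Assumption A.1.** The features and rewards form an arbitrary sequence, fixed in advance and revealed one user at a time. For known $q\in[1,2]$ and $b\ge1$,
$$\|x_{t,i}\|_2\le1,\qquad |u_{t,i}|\le1,\qquad\|\beta^*\|_q\le b.$$

The main case is $q=1$. It includes features with $\|x\|_1\le1$ and $s$-sparse coefficients with $\|\beta^*\|_2\le b/\sqrt s$. Random exogenous contexts are covered by conditioning on them.

We may assume $T\ge Nb^q$, since otherwise our regret bound is trivial. Set
$$\epsilon=\Big(\frac{Nb^q}{T}\Big)^{\frac1{q+2}},\quad m=\Big(\frac b\epsilon\Big)^q=\frac{\epsilon^2T}{N},\quad\rho=\frac mT=\frac{\epsilon^2}N,\tag{1}$$
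$$\ell=\log(eNT),\qquad L=64\ell^{3/2},\qquad\eta=5L\epsilon.$$
Then $1\le1/\epsilon\le b/\epsilon\le m\le T$. We write $S(y)=1/(1+e^{-y})$ and use $C$ for universal constants.

## 4. The Chain-RP-MNL Algorithm

We describe the feature representation in §4.1, the learning steps in §4.2, and the assortment rule in §4.3. The algorithm and its guarantees are in §4.4. All proofs are in the Electronic Companion.

### 4.1. Sparsity and Feature Representation

The algorithm occasionally records an offered product as an *anchor*, together with a label that estimates its utility. Let the rows of $X\in\mathbb R^{n\times d}$ be the current anchors, and let $c\in\mathbb R^n$ hold their labels. Initially $n=0$.

With $M=(I+X^\top X)^{-1}$, every feature vector decomposes as $x=Mx+X^\top(XMx)$. Define
$$o(x)=c^\top XMx,\qquad\phi(x)=(\epsilon Mx,\ \eta XMx),\qquad\theta=\Big(\frac{\beta^*}\epsilon,\ \frac{X\beta^*-c}\eta\Big).$$
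For $\|x\|_2\le1$, we have
$$x^\top\beta^*=o(x)+\theta^\top\phi(x),\qquad\|Mx\|_2^2+\|XMx\|_2^2=x^\top Mx\le1.\tag{2}$$
The representation is exact, so it introduces no misspecification. We abbreviate $o_k=o(x_k)$ and $\phi_k=\phi(x_k)$.

For a weight vector $w\in\mathbb R^{d+n}$, define the potential
$$\Psi(w)=\sum_{j\le d}\kappa_j\cosh w_j+\frac12\sum_{j>d}w_j^2,\qquad\kappa_j=1+M_{jj}\in[1,2].$$
The estimated utility of product $k$ and its noise level are
$$\hat u_k(w)=o_k+\phi_k^\top\nabla\Psi(w),\qquad\sigma_k^2(w)=\phi_k^\top\nabla^2\Psi(w)\phi_k.\tag{3}$$
No Lasso problem is solved. Sparsity enters through the hyperbolic cosine, whose convex conjugate grows almost linearly.

### 4.2. Random Projection and Coefficient Estimation

The initial weights are independent, with density proportional to $e^{-2\cosh w_j}$. The initial estimate is therefore a one-row random projection of the features. The chain's equilibrium density is
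$$\nu(w)\propto\exp\big(\theta^\top w-\Psi(w)\big).$$
Under $\nu$, the coordinates of $\nabla\Psi(w)$ are independent and have mean vector $\theta$. Thus $\hat u_k-u_k$ is a centered random projection of $\phi_k$. The density $\nu$ is unknown, but a user's choice is enough to make a transition that preserves it.

***Choice Move.*** Let $k$ belong to the offered assortment, and put $U_k(w)=o_k+\Psi(w+\phi_k)-\Psi(w)$.

- If the user buys $k$, replace $w$ by $w+\phi_k$ with probability $\frac12S(-U_k(w))$.
- If the user buys nothing, replace $w$ by $w-\phi_k$ with probability $\frac12S(U_k(w-\phi_k))$.
- In all other cases, leave $w$ unchanged.

For a density $\mu$, let $G_+(w)=\mu(w)v_kS(-U_k(w))$ and $G_-(w)=\mu(w+\phi_k)S(U_k(w))$. These are proportional to the two probability flows between $w$ and $w+\phi_k$. We measure their imbalance by
$$J_k(\mu)=\int\frac{(G_+-G_-)^2}{G_++G_-}\,dw,\qquad\text{with }0/0=0.$$

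**LEMMA 1.** *Fix an assortment $A$ and $k\in A$. Let $w$ have density $\mu$, independently of the user's choice, with $\mathrm{KL}(\mu\|\nu)<\infty$. Let $\mu^+$ be its density after the Choice Move. Then*

1. $\mathrm{KL}(\mu^+\|\nu)\le\mathrm{KL}(\mu\|\nu)-J_k(\mu)/(8|A|)$.
2. $\mathbb E_\mu\big(S(u_k)-S(\hat u_k(w))\big)^2\le2J_k(\mu)+14\,\mathbb E_\mu\min\{1,\sigma_k^2(w)\}$.

In words, error above the noise level forces the relative entropy to fall. The lemma requires that the assortment not depend on the weights being updated. We therefore keep two copies, choose the assortment from $w$, and update $w'$. The next step shares what has been learned between the copies.

***Resplitting.*** Let $\bar w=(w+w')/2$. Draw $z$ with density proportional to $\exp(-\Psi(\bar w+z)-\Psi(\bar w-z))$, and replace $(w,w')$ by $(\bar w+z,\bar w-z)$.

**LEMMA 2.** *Resplitting preserves $\nu\otimes\nu$. For every $\bar w$ and every product $k$, the new copies satisfy*
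$$\big(\hat u_k(w)-\hat u_k(w')\big)^2\le8\ell^3\sigma_k^2(w),\qquad\sigma_k^2(w')\le4\ell^2\sigma_k^2(w)\tag{4}$$
*with probability at least $1-13e^{-\ell}$.*

The two estimates differ by a fresh random projection. Controlling that difference for all candidates costs only logarithms.

### 4.3. Assortment Selection

Suppose we have optimistic utilities $\tilde u\in[-1,1]^N$, and let $\tilde v_k=e^{\tilde u_k}$. Let $\tilde A$ maximize $R(A,\tilde v)$, and define the gap $\Gamma(A)=R(\tilde A,\tilde v)-R(A,\tilde v)$. For each product $k$, let
$$A^{(k)}\in\arg\min_{A\ni k,\ |A|\le K}\ |A|^2\big(\epsilon+\Gamma(A)\big).$$

***Selection Rule.*** Draw $k$ uniformly from the $N$ candidates. Offer $A^{(k)}$ with probability $\epsilon/(\epsilon+\Gamma(A^{(k)}))$, and otherwise offer $\tilde A$.

This is inverse-gap weighting on a cover, in the spirit of Foster et al. (2021). For the resulting random assortment $A$, define the *exposure* of product $k$ as
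$$\omega_k=\mathbb E\big[\mathbb 1(k\in A)/|A|^2\big],\qquad\text{so that }\textstyle\sum_k\omega_k\le1.$$

**LEMMA 3.** *For all $u,\tilde u\in[-1,1]^N$, the Selection Rule satisfies*
$$\max_{A'}R(A',v)-\mathbb ER(A,v)\le56\epsilon+\frac{2N}\epsilon\sum_k\omega_k(u_k-\tilde u_k)_+^2+e\Big(\sum_k\omega_k(u_k-\tilde u_k)^2\Big)^{1/2}.$$

Only failures of optimism are multiplied by $N$. The width of a valid confidence interval is not.

### 4.4. Chain-RP-MNL Algorithm

---

**Algorithm: Chain-RP-MNL**

**Require:** the parameters in (1). Start with no anchors. Draw all coordinates of $w,w'\in\mathbb R^d$ independently with density proportional to $e^{-2\cosh(\cdot)}$.

**for** $t=1,\dots,T$ **do**

1. Resplit $(w,w')$.
2. For each candidate $k$, let $\bar u_k$ be $\hat u_k(w)$ clipped to $[-1,1]$. Set $\sigma_k=\sigma_k(w)$ and $\tilde u_k=\min\{1,\bar u_k+L\sigma_k\}$.
3. Offer $A_t$ by the Selection Rule and observe the user's choice.
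4. Draw $k$ uniformly from $A_t$ and apply the Choice Move to $w'$.
5. Draw $B_t\sim\mathrm{Bernoulli}(\rho)$. If $B_t=1$, then with probability $1/|A_t|$ record $x_{t,k}$ as an anchor. Its label is $\bar u_k$ rounded to the nearest multiple of $\epsilon$. When an anchor is recorded, update $M$ and $\Psi$, and append an independent standard normal coordinate to each of $w$ and $w'$.

**end for**

---

The algorithm runs in expected polynomial time in real arithmetic. Since $XM=(I+XX^\top)^{-1}X$, Steps 2 and 5 take $\mathcal O(N(n+1)(d+n))$ operations, and $\mathbb En\le m$. Resplitting is coordinatewise. Its non-Gaussian densities are proportional to $e^{-\lambda\cosh z}$ with $\lambda\ge2$, and rejection sampling from $\mathcal N(0,1/\lambda)$ draws from them in constant expected time.

For a fixed size $j$, the best assortment containing $k$ maximizes a linear-fractional function over the integral polytope $\{y\in[0,1]^N:\sum_iy_i=j,\ y_k=1\}$. This is a linear program (Davis et al. 2013), so Step 3 needs at most $K+1$ linear programs.

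Let $g_k=(|u_k-\bar u_k|-L\sigma_k)_+$ be the amount by which the confidence interval of product $k$ misses its utility. Let $\omega_{t,k}$ be the exposure at time $t$, computed given $\tilde u$.

**THEOREM 1.** *Under Assumption A.1,*
$$\mathcal G:=\mathbb E\sum_{t,k}\omega_{t,k}\,g_{t,k}^2\le C\ell^3\,\frac{\epsilon^2T}N,\qquad\mathcal V:=\mathbb E\sum_{t,k}\omega_{t,k}\,\sigma_{t,k}^2\le C\ell^3\epsilon^2T.$$

Up to logarithms, the intervals have average width $\epsilon$, and their violations are smaller by a further factor $\sqrt N$. This is the balance that Lemma 3 requires.

**THEOREM 2.** *Under Assumption A.1, for every $d$ and every capacity $K$, Chain-RP-MNL satisfies*
$$\mathrm{Regret}(T)\le C\,(Nb^q)^{\frac1{q+2}}\,T^{\frac{q+1}{q+2}}\log^3(eNT).$$
*In particular, if $\|\beta^*\|_1\le b$, the regret is $\tilde{\mathcal O}\big((bN)^{1/3}T^{2/3}\big)$.*

For an $s$-sparse coefficient vector of bounded Euclidean norm, the bound is $\tilde{\mathcal O}(s^{1/6}N^{1/3}T^{2/3})$. The significant features may be arbitrarily weak and arbitrarily correlated with the others.

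## 5. Lower Bounds and the Value of Each Ingredient

Wang et al. (2019) assess their two ingredients by removing one at a time in experiments. We make a corresponding comparison through lower bounds.

Call a policy *rotation invariant* if the law of its assortments is unchanged when one orthogonal matrix is applied to $\beta^*$ and to all features. Any policy that sees the features only through i.i.d. centered Gaussian projections, and makes no other use of the projection matrices, has this property. The projections may have any dimension and may be redrawn at any frequency. Put
$$\Lambda_q=\frac1{512K}\big(\lfloor N/K\rfloor\,b^q\big)^{\frac1{q+2}}\,T^{\frac{q+1}{q+2}}.$$

**THEOREM 3.** *Let $N\ge2K$ and $b\ge1$. Assume $T\ge Nb^q$ in statement 1 and $T\ge Nb^2$ in statements 2 and 3. Each statement holds with unit rewards, utilities in $[0,1]$, and some $d\le2T$.*

1. *Every policy has regret at least $\Lambda_q$ on some instance that satisfies Assumption A.1 and $\|x_{t,i}\|_1\le1$.*
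2. *Every policy has regret at least $\Lambda_2$ on some instance with $\|x_{t,i}\|_\infty\le1$ and $\|\beta^*\|_1\le b$.*
3. *Every rotation-invariant policy has regret at least $\Lambda_2$ on some instance with $\|x_{t,i}\|_1\le1$, $\|\beta^*\|_1\le b$, and only one nonzero coefficient.*

For fixed $K$, the first statement shows that Theorem 2 is optimal up to logarithms. It also shows that tightening the Euclidean bound on the features to an $\ell_1$ bound does not change the rate. By the second statement, the Lasso's norm condition alone cannot improve on $N^{1/4}T^{3/4}$. By the third, Gaussian projection alone cannot improve on that rate either, even on instances where Theorem 2 gives $N^{1/3}T^{2/3}$. The use of rotation invariance follows Ng (2004).

## 6. Conclusion

The norm conditions behind the Lasso and random projection are complementary. Together they give minimax regret $\tilde\Theta(N^{1/3}T^{2/3})$ at every fixed capacity, attained in polynomial time without any eigenvalue condition.

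Our upper bound is uniform in $K$, whereas the lower bound decreases with $K$, so the exact effect of capacity is not determined here. Optimality is over norm balls, and exact sparsity with very small $s$ may permit lower regret. We have not optimized constants or tested the algorithm empirically.

---

# Electronic Companion

Throughout, $Z(\kappa,y)=\int_{\mathbb R}e^{yz-\kappa\cosh z}\,dz$. Two elementary bounds on $Z$ are proved in Lemma EC.1 at the end.

## EC.1. Proof of Lemma 1

Drop the index $k$. The no-purchase probability satisfies $p_0=1/(1+v(A))\ge1/(4|A|)$.

**Statement 1.** The probabilities of moving from $w$ to $w+\phi$ and to $w-\phi$ are
$$a_+(w)=\tfrac{p_0}2\,vS(-U(w)),\qquad a_-(w)=\tfrac{p_0}2\,S(U(w-\phi)).$$
Their sum is at most $1/2$. By (2), $\nu(w+\phi)/\nu(w)=e^{u-U(w)}$. Since $e^{-y}S(y)=S(-y)$, detailed balance holds:
$$\nu(w)a_+(w)=\nu(w+\phi)a_-(w+\phi).\tag{EC.1}$$
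Let $f=\mu/\nu$ and $f_\pm(w)=f(w\pm\phi)$. By (EC.1),
$$\frac{\mu^+}\nu=2a_+\frac{f+f_+}2+2a_-\frac{f+f_-}2+(1-2a_+-2a_-)f,$$
which is a convex combination. Apply Jensen's inequality with $\Phi(y)=y\log y$, integrate against $\nu$, and shift the $a_-$ terms using (EC.1). This gives
$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu^+\|\nu)\ge2\int\nu a_+\Big[\Phi(f)+\Phi(f_+)-2\Phi\Big(\frac{f+f_+}2\Big)\Big].$$
By Pinsker's inequality for two-point distributions, the bracket is at least $(f-f_+)^2/(2(f+f_+))$. Also, $\nu a_+f=p_0G_+/2$ and $\nu a_+f_+=p_0G_-/2$. The right-hand side is therefore at least $p_0J/2\ge J/(8|A|)$.

**Statement 2.** Put $\pi=S(U(w))$, $\pi_-=S(U(w-\phi))$, and $\xi=\pi-\pi_-$. Convexity of $\Psi$ gives $\pi_-\le S(\hat u(w))\le\pi$.

For $j\le d$, the $j$th coordinate of $\phi$ is at most $1$ in absolute value. Hence $\sigma^2(w+y\phi)\le e\sigma^2(w)$ for $|y|\le1$. It follows that $U(w)-U(w-\phi)\le e\sigma^2(w)$. Because $S'\le1/4$,
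$$0\le\xi\le\min\{1,\sigma^2(w)\}.$$

Let $h=S(u)-\pi$ and $h_-=S(u)-\pi_-$. We have $v(1-\pi)-\pi=(1+v)h$ and $h\pi-h_-\pi_-=\xi(S(u)-\pi-\pi_-)\ge-2\xi$. A change of variables gives
$$\int h\,(G_+-G_-)=\mathbb E_\mu\big[hv(1-\pi)-h_-\pi_-\big]\ge(1+v)\mathbb E_\mu h^2-2\mathbb E_\mu\xi,$$
$$\int h^2(G_++G_-)\le\mathbb E_\mu\big[vh^2+h_-^2\big]\le(1+v)\mathbb E_\mu h^2+2\mathbb E_\mu\xi.$$
By the arithmetic-geometric mean inequality, the first integral is at most $J/2$ plus half the second. Thus $\mathbb E_\mu h^2\le J+6\mathbb E_\mu\xi$. The statement follows from $(S(u)-S(\hat u))^2\le2h^2+2\xi$. ∎

## EC.2. Proof of Lemma 2

Under $\nu\otimes\nu$, the factor $e^{\theta^\top(w+w')}$ depends only on $\bar w$. Resplitting therefore draws from the conditional law given $\bar w$, so it preserves $\nu\otimes\nu$.

Fix $\bar w$ and drop the index $k$, so that $\phi_j$ now denotes a coordinate. The case $\phi=0$ is trivial. Otherwise, let $\bar\sigma=\sigma(\bar w)$, and note that $\bar\sigma\ge\max_j|\phi_j|>0$.

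The coordinates of $z$ are independent. For $j>d$, they are $\mathcal N(0,1/2)$. For $j\le d$, the density of $z_j$ is proportional to $e^{-\lambda_j\cosh z_j}$, where $\lambda_j=2\kappa_j\cosh\bar w_j\ge2$.

**The estimates.** We have
$$\hat u(w)-\hat u(w')=\sum_{j\le d}\phi_j\lambda_j\sinh z_j+2\sum_{j>d}\phi_jz_j.$$
For $|y|\le1/2$, use the identity $\cosh z-y\sinh z=\sqrt{1-y^2}\cosh(z-\operatorname{artanh}y)$. With Lemma EC.1(1), it gives
$$\mathbb Ee^{y\lambda_j\sinh z_j}=\frac{Z(\lambda_j\sqrt{1-y^2},0)}{Z(\lambda_j,0)}\le e^{2\lambda_jy^2}.$$
For $j>d$, $\mathbb Ee^{2yz_j}=e^{y^2}$. Taking $y=\pm\phi_j/(2\bar\sigma)$ and multiplying yields $\mathbb E\exp\big(\pm(\hat u(w)-\hat u(w'))/(2\bar\sigma)\big)\le e$. Hence
$$\mathbb P\big(|\hat u(w)-\hat u(w')|>2\ell\bar\sigma\big)\le2e^{1-\ell}.\tag{EC.2}$$

**The noise levels.** The weights $\alpha_j=\phi_j^2\,\partial_j^2\Psi(\bar w)/\bar\sigma^2$ sum to one. Let $Y_j=2\cosh z_j$ for $j\le d$ and $Y_j=1$ for $j>d$, and put $Y=\sum_j\alpha_jY_j$.

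The ratio $\partial_j^2\Psi(\bar w\pm z)/\partial_j^2\Psi(\bar w)$ lies in $[1/Y_j,Y_j]$. Using Jensen's inequality for the lower bound,
$$\sigma^2(w')\le Y\bar\sigma^2,\qquad\sigma^2(w)\ge\bar\sigma^2/Y.$$
For $j\le d$, $\mathbb Ee^{Y_j/2}=Z(\lambda_j-1,0)/Z(\lambda_j,0)\le e^2$, and the same bound is trivial for $j>d$. By convexity, $\mathbb Ee^{Y/2}\le e^2$, so $\mathbb P(Y>2\ell)\le e^{2-\ell}$.

Outside this event and the event in (EC.2), both inequalities in (4) hold. Finally, $2e+e^2<13$. ∎

## EC.3. Proof of Lemma 3

For every attraction vector $v$ and every real $\lambda$,
$$(1+v(A))\big(R(A,v)-\lambda\big)=\sum_{i\in A}v_i(r_i-\lambda)-\lambda.\tag{EC.3}$$
Let $A^*$ be optimal under $v$, and write $R^*=R(A^*,v)$ and $\tilde R=R(\tilde A,\tilde v)$.

**The bound for $R^*-\tilde R$.** By (EC.3), $\sum_{i\in A^*}v_i(r_i-R^*)=R^*\le1$. Every term is nonnegative, since deleting a negative term would improve $A^*$. Therefore
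$$(1+\tilde v(A^*))\big(R^*-R(A^*,\tilde v)\big)=\sum_{i\in A^*}v_i(r_i-R^*)\Big(1-\frac{\tilde v_i}{v_i}\Big)\le\max_{i\in A^*}(u_i-\tilde u_i)_+.$$
Let $k\in A^*$ attain the maximum. By the definition of $A^{(k)}$,
$$\omega_k\ge\frac\epsilon{N|A^{(k)}|^2(\epsilon+\Gamma(A^{(k)}))}\ge\frac\epsilon{N|A^*|^2(\epsilon+\Gamma(A^*))}.$$
Since $1+\tilde v(A^*)\ge|A^*|/e$,
$$R^*-R(A^*,\tilde v)\le e\sqrt{(\epsilon+\Gamma(A^*))\tfrac N\epsilon\,\omega_k(u_k-\tilde u_k)_+^2}\le\epsilon+\Gamma(A^*)+\frac{e^2N}{4\epsilon}\omega_k(u_k-\tilde u_k)_+^2.$$
Subtracting $\Gamma(A^*)$ gives
$$R^*-\tilde R\le\epsilon+\frac{2N}\epsilon\sum_k\omega_k(u_k-\tilde u_k)_+^2.\tag{EC.4}$$

**The bound for $\tilde R-\mathbb ER(A,v)$.** Fix a feasible $A$, and let $A_+=\{i\in A:r_i>\tilde R\}$. Applying (EC.3) under $\tilde v$, first to $A_+$ and then to $A$, gives
$$\sum_{i\in A_+}\tilde v_i(r_i-\tilde R)\le\tilde R\le1,\qquad\sum_{i\in A\setminus A_+}\tilde v_i(\tilde R-r_i)\le(1+\tilde v(A))\Gamma(A).$$
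Because $v_i/\tilde v_i\le e^2$, it follows that
$$\begin{aligned}(1+v(A))\big(\tilde R-R(A,v)\big)&=(1+\tilde v(A))\Gamma(A)+\sum_{i\in A}(\tilde v_i-v_i)(r_i-\tilde R)\\&\le e^2(1+\tilde v(A))\Gamma(A)+\max_{i\in A}|u_i-\tilde u_i|.\end{aligned}$$
Dividing by $1+v(A)$ yields
$$\tilde R-R(A,v)\le e^4\Gamma(A)+\frac e{|A|}\max_{i\in A}|u_i-\tilde u_i|.$$
The Selection Rule has $\mathbb E\Gamma(A)\le\epsilon$. By Jensen's inequality, the last term has expectation at most $e\big(\sum_k\omega_k(u_k-\tilde u_k)^2\big)^{1/2}$. Add (EC.4) and use $1+e^4<56$. ∎

## EC.4. Proof of Theorem 1

Let $\chi_t$ be the product index and label recorded in Step 5, with $\chi_t=\emptyset$ if nothing is recorded. Let $\mathcal H_t=(B_\tau,\chi_\tau)_{\tau<t}$. This history omits the assortments and the users' choices.

Because the features are fixed in advance, $\mathcal H_t$ determines the anchors. It therefore determines $\Psi$, $\nu$, and all $o_k$ and $\phi_k$ at time $t$. At the start of that round, define
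$$D_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(w,w'\mid\mathcal H_t)\,\big\|\,\nu\otimes\nu\big),\qquad F_t=\sum_{j\le d}\log\frac{Z(\kappa_j,\beta_j^*/\epsilon)}{Z(2,0)}.$$
The initial coordinates are centered, so $D_1=2F_1$. We follow $D_t$ through one round. The bounds below also show inductively that it is finite.

**Resplitting.** By Lemma 2 and the data-processing inequality, Step 1 does not increase the relative entropy.

**The Choice Move.** Let $\mu$ be the conditional density of $w'$ given $(\mathcal H_t,w)$ after Step 1, and write $J_{t,k}=J_k(\mu)$. Given $(\mathcal H_t,w)$, the assortment, the index drawn in Step 4, and the user's choice are jointly independent of $w'$. Steps 2–4 leave $w$ unchanged.

Apply the chain rule for relative entropy, then convexity over the pair $(A_t,k)$, and then Lemma 1(1). Steps 2–4 reduce the expected relative entropy by at least
$$\frac18\,\mathbb E\sum_k\omega_{t,k}J_{t,k}.\tag{EC.5}$$

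**From dissipation to estimation error.** Let $\zeta_{t,k}$ be the conditional probability, given $(\mathcal H_t,w)$, that (4) fails after Step 1. Lemma 2 gives $\mathbb E\sum_{t,k}\zeta_{t,k}\le13NTe^{-\ell}\le5$. Insert $S(\hat u_k(w'))$, average over $w'\sim\mu$, and use Lemma 1(2):
$$\begin{aligned}\big(S(u_k)-S(\hat u_k(w))\big)^2&\le4J_{t,k}+28\,\mathbb E_\mu\min\{1,\sigma_k^2(w')\}+2\,\mathbb E_\mu\big(S(\hat u_k(w))-S(\hat u_k(w'))\big)^2\\&\le4J_{t,k}+113\ell^3\sigma_k^2+30\zeta_{t,k}.\end{aligned}$$
On $[-1,1]$ we have $S'\ge1/6$, and clipping moves the estimate toward $u_k$. Hence $|u_k-\bar u_k|\le6|S(u_k)-S(\hat u_k(w))|$. Since $6\sqrt{113}<64$,
$$g_{t,k}^2\le144J_{t,k}+1080\zeta_{t,k}.$$
The reductions (EC.5), summed over $t$, are therefore at least
$$\mathcal G/1152-5.\tag{EC.6}$$

**Conditioning on the record.** Adding $(B_t,\chi_t)$ to the history increases the expected relative entropy by the mutual information between this pair and $(w,w')$, given $\mathcal H_t$. The coin $B_t$ is independent of $(\mathcal H_t,w,w')$. The record is constant when $B_t=0$ and takes at most $1+4N/\epsilon\le5NT$ values when $B_t=1$. The increase is thus at most
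$$\rho\log(5NT)\le2\rho\ell.\tag{EC.7}$$

**Changing the equilibrium.** Suppose product $k$, with features $x$, is recorded with label $c_{\rm new}$. A superscript $+$ denotes an updated quantity. The Sherman–Morrison formula and (2) give
$$\kappa_j-\kappa_j^+=\frac{(Mx)_j^2}{1+x^\top Mx}\ge\frac{\kappa_j(Mx)_j^2}4.$$
The old coordinates of $\theta$ do not change. On those coordinates,
$$\log\frac{\nu(w)}{\nu^+(w)}=F_{t+1}-F_t-\sum_{j\le d}(\kappa_j-\kappa_j^+)\cosh w_j\le F_{t+1}-F_t-\frac{\sigma_k^2-\eta^2}{4\epsilon^2},$$
where the inequality uses (2) and (3). The corresponding logarithm for $w'$ is at most $F_{t+1}-F_t$.

Each appended coordinate is $\mathcal N(0,1)$, while its equilibrium law is $\mathcal N((u_k-c_{\rm new})/\eta,1)$. Together the two coordinates add
$$\frac{(u_k-c_{\rm new})^2}{\eta^2}\le\frac{3(L^2\sigma_k^2+g_k^2+\epsilon^2)}{\eta^2}.$$
With $\eta=5L\epsilon$, the sum of these contributions is at most
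$$2(F_{t+1}-F_t)+\frac{3g_k^2}{\eta^2}-\frac{\sigma_k^2}{8\epsilon^2}+7L^2.\tag{EC.8}$$
This expression is bounded above, because $g_k\le2$ and the history takes finitely many values. Given $(\mathcal H_t,w)$, product $k$ is recorded with probability $\rho\,\omega_{t,k}$. If nothing is recorded, the equilibrium is unchanged and $F_{t+1}=F_t$.

**Summation.** Combine (EC.6)–(EC.8) with $D_1=2F_1$, $D_{T+1}\ge0$, and $\rho T=m$:
$$\Big(\frac1{1152}-\frac{3\rho}{\eta^2}\Big)\mathcal G+\frac\rho{8\epsilon^2}\mathcal V\le2\,\mathbb EF_{T+1}+m(2\ell+7L^2)+5.\tag{EC.9}$$
Here $3\rho/\eta^2\le3/(25L^2)\le1/2304$ and $\rho/\epsilon^2=1/N$.

It remains to bound $F_{T+1}$. Let $y_j=|\beta_j^*|/\epsilon\le T$. By Lemma EC.1,
$$F_{T+1}\le\sum_jy_j\operatorname{arsinh}y_j+2\sum_j(2-\kappa_j).$$
We have $\operatorname{arsinh}y_j\le\min\{y_j,2\ell\}$. Treating $y_j\le1$ and $y_j>1$ separately, the first sum is at most $2\ell\sum_jy_j^q\le2\ell m$. Also, $\sum_j(2-\kappa_j)=\operatorname{tr}(I-M)\le n$, and $\mathbb En\le m$.

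The right-hand side of (EC.9) is therefore at most $Cm\ell^3$. Both claims follow from $m=\epsilon^2T/N$. ∎

## EC.5. Proof of Theorem 2

Step 2 gives $(u_k-\tilde u_k)_+\le g_k$ and $|u_k-\tilde u_k|\le2L\sigma_k+g_k$. Apply Lemma 3 in each round, take expectations, and use the Cauchy–Schwarz inequality:
$$\mathrm{Regret}(T)\le56\epsilon T+\frac{2N}\epsilon\mathcal G+e\sqrt{T\,(8L^2\mathcal V+2\mathcal G)}.$$
By Theorem 1 and $L^2=4096\ell^3$, each term is at most $C\ell^3\epsilon T$. Substituting (1) completes the proof. ∎

## EC.6. Proof of Theorem 3

**Statement 1.** We use independent copies of the testing argument of Auer et al. (2002). Let $H=\lfloor N/K\rfloor\ge2$, and set
$$\epsilon_0=(Hb^q/T)^{\frac1{q+2}},\quad m_0=(b/\epsilon_0)^q=\epsilon_0^2T/H,\quad n=\lfloor m_0\rfloor,\quad\tau=\lfloor T/n\rfloor,\quad\Delta=\epsilon_0/4.$$
Then $\epsilon_0\le1$, $n\ge m_0/2$, $nH\le T$, $n\tau\ge T/2$, and $\tau\Delta^2\le H/8$.

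There are $n$ user types, each arriving $\tau$ times, and $H$ groups of $K$ products. For a user of type $i$, every product in group $h$ has feature vector $\mathbf e_{i,h}/3\in\mathbb R^{nH}$. All remaining features, for leftover products and leftover rounds, are zero. Draw $h_1,\dots,h_n$ independently and uniformly from $\{1,\dots,H\}$, and put
$$\beta^*=3\Delta\sum_i\mathbf e_{i,h_i}.$$
Then $\|\beta^*\|_q=3\Delta n^{1/q}\le b$. For type $i$, group $h_i$ has utility $\Delta$ and all other products have utility zero.

Suppose $A$ contains $a$ products from the good group. Then $v(A)\le K+a(e^\Delta-1)$, so its regret is
$$\frac{Ke^\Delta-v(A)}{(1+Ke^\Delta)(1+v(A))}\ge\frac{(K-a)\Delta}{16K^2}.\tag{EC.10}$$

Fix a type $i$ and the good groups of all other types. Let $\mathbb P_h$ be the law of the interaction when $h_i=h$. Let $\mathbb P_0$ be the law when all utilities of type $i$ are zero.

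In a round of type $i$, let $a_{t,h}$ count the offered products from group $h$, and put $y=a_{t,h}/(1+|A_t|)$. The relative entropy between the choice distributions under $\mathbb P_0$ and $\mathbb P_h$ is
$$\log\big(1+y(e^\Delta-1)\big)-y\Delta\le y\Delta^2.$$
The values of $y$ sum to at most one over $h$. The chain rule therefore gives $\sum_h\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le\tau\Delta^2$.

Let $W_h=\sum_ta_{t,h}/(K\tau)$, where the sum runs over rounds of type $i$. Then $W_h\in[0,1]$ and $\sum_hW_h\le1$. By Pinsker's and Jensen's inequalities,
$$\frac1H\sum_h\mathbb E_hW_h\le\frac1H+\sqrt{\frac{\tau\Delta^2}{2H}}\le\frac34.$$
By (EC.10), each type contributes average regret at least $\tau\Delta/(64K)$. The total is at least $T\Delta/(128K)=\Lambda_q$, so some realization of $(h_1,\dots,h_n)$ has regret at least $\Lambda_q$.

**Statement 2.** Take the family above with $q=2$. Pad it with zeros to a dimension $d\le2T$ that is a power of two, and let $Q$ be a $d\times d$ Hadamard matrix. Replace $x$ by $Qx$ and $\beta^*$ by $Q\beta^*/d$.

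Utilities are unchanged, $\|Qx\|_\infty\le1$, and $\|Q\beta^*/d\|_1\le\|\beta^*\|_2\le b$. The transformation does not depend on $\beta^*$, so a policy for the new family is also a policy for the old one. Statement 1 applies.

**Statement 3.** Take the family with $q=2$ and add an unused coordinate $\mathbf e_0$. Choose an instance on which the policy has regret at least $\Lambda_2$. Let $y=\beta^*/\|\beta^*\|_2$, and consider the reflection
$$Q=I-(y-\mathbf e_0)(y-\mathbf e_0)^\top.$$
Then $Q\beta^*=\|\beta^*\|_2\,\mathbf e_0$ has one nonzero entry, of size at most $b$. Every feature vector satisfies $|x^\top y|\le1/(3\sqrt n)$, and $\|y\|_1=\sqrt n$. Hence
$$\|Qx\|_1\le\frac13+\frac{\sqrt n+1}{3\sqrt n}\le1.$$
By rotation invariance, the policy has the same regret on the reflected instance. ∎

## EC.7. Technical Lemma

**LEMMA EC.1.** *For $1\le\kappa\le\kappa'$ and $y\in\mathbb R$,*

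1. $\log Z(\kappa,0)-\log Z(\kappa',0)\le2(\kappa'-\kappa)$.
2. $\log Z(\kappa,y)-\log Z(\kappa,0)\le|y|\operatorname{arsinh}|y|$.

*Proof.* Let $z$ have density $p(z)=e^{yz-\kappa\cosh z}/Z(\kappa,y)$.

For statement 1, take $y=0$. Integration by parts gives $\mathbb E[z\sinh z]=1/\kappa$. Since $\cosh z\le1+z\sinh z$, we get $-\partial_\kappa\log Z(\kappa,0)=\mathbb E\cosh z\le2$. Integrate in $\kappa$.

For statement 2, assume by symmetry that $y\ge0$. Integration by parts gives $\mathbb E\sinh z=y/\kappa\le y$. The measure $(p(z)-p(-z))\,dz$ on $(0,\infty)$ is nonnegative and has mass at most one. Complete it to a probability measure with an atom at zero. Odd functions have the same mean under this measure as under $p$.

Convexity of $\sinh$ on $[0,\infty)$ now gives $\sinh(\mathbb Ez)\le y$. Thus $\partial_y\log Z(\kappa,y)=\mathbb Ez\le\operatorname{arsinh}y$, and integrating in $y$ finishes the proof. ∎
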